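\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Std}{\mathrm{StdLoss}}
\newcommand{\Adv}{\mathrm{AdvLoss}}
\newcommand{\Noisy}{\mathrm{NoisyLoss}}
\newcommand{\pieces}{\mathrm{pieces}}
\newcommand{\conv}{\mathrm{conv}}

\title{Adversarial Robustness May Require\\ Exponentially Many Convex Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakkiran (2019) gave two tasks on which robust classifiers must be more complex than standard ones. The first, predicting a label from $n$ independent bits of bias $\mu$, was shown to defeat linear classifiers. The second gives an exponential gap, but builds a hard function into the data.

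We show that an exponential gap is already present in the first task, if complexity is the number of convex pieces in a decision region. This number lower-bounds the leaves of an oblique decision tree, the prototypes of a nearest-neighbor rule, and the activation regions of a ReLU network. For $\mu=10/\sqrt n$ and $\ell_\infty$ perturbations of size $\eps\in[\mu,1)$:
\begin{enumerate}
\item One halfspace has loss below $10^{-5}$, with or without random noise.
\item Adversarial loss $1/3$ requires $\exp(\Omega(\eps\sqrt n))$ convex pieces, whatever their shape.
\item This is tight: $\exp(O(\eps\sqrt n))$ pieces suffice.
\end{enumerate}
At Nakkiran's original parameters, adversarial loss $\exp(-\Omega(n))$ requires $\exp(\Omega(n))$ pieces. We also extend his robustness--accuracy tradeoff from halfspaces with $0/1$ weights to all classifiers with few convex pieces. All results are unconditional.
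\end{abstract}

\section{Introduction}

One explanation for adversarial examples is that a robust classifier needs more capacity than an accurate one. Nakkiran~\cite{nak} illustrated this with the following task, his Construction~1. The label $y\in\{\pm1\}$ is uniform, and the input consists of $n$ independent bits $x_i\in\{\pm1\}$ of mean $\mu y$. His running example has $\mu=0.02$, and the adversary may move each coordinate by $\eps=1/2$.

Thresholding $\sum_i x_i$ gives exponentially small loss, even under random noise, while every linear classifier has constant adversarial loss. Among linear classifiers with $0/1$ weights, there is also a tradeoff: as the standard loss tends to $0$, the adversarial loss tends to $1$. However, rounding each coordinate before summing defeats the adversary. To obtain an exponential gap, \cite{nak} therefore turns to a second task, whose label is an average-case hard function.

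Rounding takes little time to compute, but it replaces a halfspace by a union of exponentially many orthants. We ask whether this can be avoided.

\begin{center}
\emph{Q1. Can a geometrically simple classifier be robust on Construction 1?}

\medskip
\emph{Q2. How far beyond $0/1$ weights does the tradeoff extend?}
\end{center}

To make this precise, let $\pieces(f)$ be the number of convex sets needed to write the region $\{f=+1\}$ as a union. The sets may overlap, and may be curved or have any number of facets. Thus $\pieces(f)$ is at most each of the following:
\begin{enumerate}
\item[(A)] the number of leaves, if $f$ is a decision tree with arbitrary linear splits;
\item[(B)] the number of prototypes, if $f$ is a Euclidean nearest-neighbor rule (ties broken by index);
\item[(C)] the number of activation regions, if $f$ is the sign of a ReLU network of any width and depth.
\end{enumerate}

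{\bf Contributions.}
We answer Q1 with matching bounds. When $\eps\geq\mu$ and $n\geq 100/\mu^2$, the number of pieces needed for adversarial loss $1/3$ is $\exp(\Theta(\eps/\mu))$. For smaller losses, at the original parameters of~\cite{nak}, every classifier satisfies
\[
\Adv(f)\ \geq\ \tfrac14\,\big(2\,\pieces(f)\big)^{-4/3}.
\]
So it takes exponentially many convex sets to match robustly what one halfspace does on clean data. In other words,
\begin{center}
\emph{robustness can cost exponentially many pieces even when the features are i.i.d.\ bits.}
\end{center}
For Q2, suppose both decision regions have at most $N$ pieces. We show that
\[
\boxed{\ \Adv(f)+\Std(f)\ \geq\ 1-O\big(\mu\log(N+1)/\eps\big).\ }
\]
While $\log(N+1)=o(\eps/\mu)$, an accurate classifier is therefore vulnerable on almost every input. The lower bounds and the tradeoff also hold for every discrete task with bounded, independent, weakly informative features (Remark~\ref{rem:weak}).

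\begin{remark}
Our bounds are exponential in the size of the models (A) and (B), and in the number of regions for (C). No such bound is possible for the size of a ReLU network, since the rounding classifier needs only $O(n)$ neurons.
\end{remark}

\subsection{Related Work}

Construction 1 is an instance of the Bernoulli model of Schmidt et al.~\cite{sch}, who also showed that linear classifiers fail on it and that thresholding the input helps. Tsipras et al.~\cite{tsi} proved a tradeoff for all classifiers, on a task where none is both accurate and robust. On our task such a classifier exists.

The superpolynomial gaps of~\cite{nak} and of Degwekar, Nakkiran and Vaikuntanathan~\cite{dnv} use a hard function or a cryptographic assumption. Li et al.~\cite{li} showed, by a VC-dimension argument, that some linearly separable tasks need robust ReLU networks of exponential size. These results bound circuit or network size, which is a stronger conclusion than ours. Our bound is unconditional and holds for an explicit product distribution, where those methods do not apply.

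The closest result in our complexity measure is by Khoury and Hadfield-Menell~\cite{kh}. They give an exponential lower bound on the number of linear regions needed to separate two concentric spheres with near-optimal $\ell_2$ robustness. That task is not linearly separable, and a single convex piece, a ball, solves it robustly. As far as we know, no earlier lower bound for Construction~1 applies to unions of arbitrary convex sets.

Our bounds have a counterpart in circuit complexity. O'Donnell and Wimmer~\cite{ow} showed that the DNF size needed to approximate majority is $2^{\Theta(\sqrt n)}$. Paturi, Pudl\'ak and Zane~\cite{ppz} proved lower bounds for ORs of bounded-width CNFs by counting forced coordinates, an idea that guided our proof. Neither bound holds for convex sets on clean inputs, since majority is a halfspace. Our upper bound adapts the random formulas of~\cite{ow}. Our main lemma is related to Talagrand's convex distance inequality~\cite{tal}, which bounds the Euclidean distance from a random point to the convex hull of a dense set. We need the $\ell_\infty$ distance, from a noisy copy of a point of the set. The tools we use are Pajor's form of the Sauer--Shelah lemma~\cite{paj}, the union argument of Bollob\'as and Thomason~\cite{bt}, and Harris's inequality~\cite{har}.

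\subsection{Overview of Our Arguments}

{\bf The attack.}
Take $\eps=1/2$, a negative example $x'$, and a convex piece $C$ of the positive region. Split the coordinates into four random quarters. Suppose that, for each quarter, we can move $x'$ into $C$ by flipping bits in that quarter alone. The average of the four resulting points lies in $C$, and it differs from $x'$ by at most $1/2$ in each coordinate. So it is an adversarial example.

To see why such points exist, generate $x'$ from a positive example $x$ by overwriting a random set $S$ of about $2\mu n$ coordinates with $-1$. If there are $N$ pieces, the piece $C$ containing $x$ typically has probability $\Omega(1/N)$, so it imposes only about $\log N$ bits of constraints. Now allow changes on $S$ and on one quarter. The set $S$ is a random $O(\mu)$ fraction of these coordinates, and it bears only that fraction of the constraints. Hence, with probability $N^{-O(\mu)}$, \emph{every} pattern on $S$ can be completed to a point of $C$. This event only becomes easier when $S$ shrinks, so the events for the four quarters are positively correlated.

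{\bf The matching construction.}
A clause on fewer than $1/\eps$ bits is a linear inequality whose truth the adversary cannot change. A CNF of this width is therefore a single convex piece, however many clauses it has. An OR of $\exp(O(\eps/\mu))$ random CNFs of this kind solves the task.

\section{Formal Statements}

We state the results here and prove them in the Appendix. Throughout, $\mu,\eps\in(0,1)$, and a classifier is a function $f:\R^n\to\{\pm1\}$.

\begin{definition}[Task and Losses]
Under $\cD_\mu$, the label $y\in\{\pm1\}$ is uniform, and given $y$ the coordinates $x_i\in\{\pm1\}$ are independent with $\Pr[x_i=y]=(1+\mu)/2$. Let
\[
\Std(f):=\Pr[f(x)\neq y],\qquad
\Adv(f):=\Pr\big[\exists\Delta\in[-\eps,\eps]^n:\ f(x+\Delta)\neq y\big].
\]
Let $\Noisy(f):=\Pr[f(x+\Delta)\neq y]$, where $\Delta$ is uniform in $[-\eps,\eps]^n$.
\end{definition}

\begin{definition}[Convex Pieces]
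$\pieces(f)$ is the least $N\geq1$ such that $f^{-1}(+1)$ is a union of $N$ convex sets. Thus $\pieces(-f)$ counts the pieces of the negative region.
\end{definition}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
The task $\cD_\mu$ has the following properties.
\begin{enumerate}
\item The classifier $f(x)=\mathrm{sign}(\sum_i x_i)$ has one piece, $\Std(f)\leq e^{-\mu^2n/2}$, and $\Noisy(f)\leq e^{-\mu^2n/8}$.
\item Every $f$ with $\pieces(f)\leq N$ satisfies
\[
\Adv(f)\geq \frac12-\frac{50\,\mu\ln(N+1)}{\eps}.
\]
\item If $\eps\geq13\mu$, every $f$ with $\pieces(f)\leq N$ satisfies
\[
\Adv(f)\geq\tfrac14\,(2N)^{-73\mu/\eps^2}.
\]
For $\mu=0.02$ and $\eps=1/2$, the exponent $73\mu/\eps^2$ can be replaced by $4/3$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Loss Tradeoff]\label{thm:trade}
Suppose $\pieces(f)\leq N$ and $\pieces(-f)\leq N$. Then
\[
\Adv(f)+\Std(f)\ \geq\ 1-\frac{100\,\mu\ln(N+1)}{\eps}.
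\]
If $\eps>4\mu$, then also
\[
\Adv(f)+(1-4\mu/\eps)^{-N}\,\Std(f)\ \geq\ 1.
\]
\end{theorem}

The tradeoff in~\cite{nak} is $\Adv+\Std^\gamma\geq1$ for some constant $\gamma>0$. Up to its additive error, our first inequality has $\gamma=1$, and a constant classifier shows that this is best possible. At the parameters of~\cite{nak}, the second inequality gives $\Adv+1.2\,\Std\geq1$ for every halfspace, with arbitrary real weights and threshold.

\begin{remark}\label{rem:weak}
Properties (2) and (3) of Theorem~\ref{thm:lower}, and Theorem~\ref{thm:trade}, hold for every task of the following form. The label is uniform, and given the label the coordinates are independent. Coordinate $i$ has discrete laws $P_i^+,P_i^-$ on $[-1,1]$ under the two labels, and each law is pointwise at most $\frac{1+\mu}{1-\mu}$ times the other.
\end{remark}

\subsection{A Matching Construction}

\begin{theorem}\label{thm:upper}
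For all $n$, all $\eps\geq\mu$ and all $\delta\in(0,1/e]$, there is a classifier $f$ with
\[
\pieces(f)\leq\delta^{-6\eps/\mu}
\qquad\text{and}\qquad
\Adv(f)\leq\delta+e^{-\mu^2n/8}.
\]
\end{theorem}

Taking $\delta=1/4$ and comparing with Theorem~\ref{thm:lower}(2) gives the bounds in the abstract.

\begin{corollary}
Let $\eps\geq\mu$ and $n\geq100/\mu^2$. The least number $N^*$ of pieces with which adversarial loss $1/3$ can be achieved satisfies
\[
e^{\eps/(300\mu)}-1\ \leq\ N^*\ \leq\ e^{9\eps/\mu}.
\]
\end{corollary}

\begin{remark}
Two gaps remain. For a small target loss $\delta$, large $n$ and $\eps\geq13\mu$, we place the number of pieces between $(1/\delta)^{\Omega(\eps^2/\mu)}$ and $(1/\delta)^{O(\eps/\mu)}$. These exponents have the same order for each fixed $\eps$, but not as $\eps\to0$. Also, Theorem~\ref{thm:upper} controls only the positive region, so trees and nearest-neighbor rules may need even more pieces than our lower bound shows.
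\end{remark}

\appendix
\section{Proofs}

Let $\lambda=(1-\mu)/2$. On any set of coordinates, let $\nu$ be the product measure in which each bit is $-1$ with probability $\lambda$. On all $n$ coordinates, $\nu$ is the law of a positive example. A \emph{$\rho$-random} set contains each coordinate independently with probability $\rho$. Harris's inequality~\cite{har} states that if a random set has independent memberships, and the events $B_1,\dots,B_k$ are each closed under taking subsets, then $\Pr[\bigcap_j B_j]\geq\prod_j\Pr[B_j]$.

A set $R\subseteq\{\pm1\}^W$ \emph{shatters} $T\subseteq W$ if every pattern in $\{\pm1\}^T$ is the restriction of a point of $R$. We start with a weighted form of Pajor's lemma.

\begin{lemma}\label{lem:shatter}
Let $R\subseteq\{\pm1\}^W$, let $r\geq1$ be an integer, and let $T\subseteq W$ be $\rho$-random, with $r\rho\leq\lambda$. Then $\Pr[R\text{ shatters }T]\geq\nu(R)^{1/r}$.
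\end{lemma}

\begin{proof}
First let $r=1$ and $\rho=\lambda$, and induct on $|W|$. The case $W=\emptyset$ is immediate. Otherwise fix $i\in W$, let $R_+,R_-$ be the sections of $R$ at $x_i=\pm1$, and let $T'=T\setminus\{i\}$. If either section shatters $T'$, then $R$ shatters $T'$. If both do, then $R$ shatters $T'\cup\{i\}$. Since $\lambda\leq1-\lambda$,
\[
\Pr[R\text{ shatters }T\mid T']\ \geq\ (1-\lambda)\,\one\{R_+\text{ shatters }T'\}+\lambda\,\one\{R_-\text{ shatters }T'\}.
\]
By induction, the right side has expectation at least $(1-\lambda)\nu(R_+)+\lambda\nu(R_-)=\nu(R)$.

In general, take $r$ independent copies of $T$. Their union is $\rho'$-random for some $\rho'\leq\lambda$. Subsets of shattered sets are shattered, so the union is shattered with probability at least $\nu(R)$. In that event all $r$ copies are shattered. Hence $\Pr[R\text{ shatters }T]^r\geq\nu(R)$.
\end{proof}

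For $x\in\{\pm1\}^n$ and $S\subseteq[n]$, let $Q(x,S)$ be the set of points of $\{\pm1\}^n$ that agree with $x$ outside $S$. The main lemma says that a random subcube through a point of $R$ tends to stay close to the convex hull of $R$.

\begin{lemma}\label{lem:main}
Let $k,r\geq1$ be integers and $s>0$, with $rsk\leq\lambda$. Let $R\subseteq\{\pm1\}^n$ be nonempty. Draw $x$ from $\nu$ conditioned on $R$, and independently an $s$-random set $S$. Put
\[
d_R(x,S):=\max_{v\in Q(x,S)}\ \min_{u\in\conv(R)}\|u-v\|_\infty .
\]
Then
\[
\text{(a)}\quad\Pr\Big[d_R(x,S)\leq\frac2k\Big]\geq\nu(R)^{k/r},
\qquad\qquad
\text{(b)}\quad\Pr\Big[d_R(x,S)>\frac4k\Big]\leq\frac2r\ln\frac1{\nu(R)}.
\]
\end{lemma}

\begin{proof}
Given $x\in R$, say that $E\subseteq[n]$ \emph{frees} $S$ if every $v\in Q(x,S)$ agrees outside $E$ with some point of $R$. This property is preserved when $E$ grows or $S$ shrinks. Let
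\[
g_x(E):=\Pr_S[E\text{ frees }S].
\]
Then $g_x$ is nondecreasing in $E$. It is positive, because every $E$ frees $S=\emptyset$. We claim that if $W$ is $(1/k)$-random and independent of $x$, then
\begin{equation}\label{eq:one}
\E_{x,W}\ln\frac1{g_x(W)}\ \leq\ \frac1r\ln\frac1{\nu(R)}.
\end{equation}

To prove this, fix $x\in R$. Since $s<1/k$, we can generate $W$ as $E_0\cup S$, where $E_0$ is independent of $S$ and is $\rho_0$-random with $(1-\rho_0)(1-s)=1-1/k$. Given $W$, the set $S$ is an $(sk)$-random subset of $W$. Consider the fiber
\[
R_{x,W}:=\{u_W:\ u\in R,\ u\text{ agrees with }x\text{ outside }W\},
\qquad \pi(x,W):=\nu(R_{x,W})>0.
\]
If this fiber shatters $S$, then $W\setminus S$ frees $S$, and so does its superset $E_0$. Lemma~\ref{lem:shatter} therefore gives
\[
\Pr[E_0\text{ frees }S\mid W]\geq\pi(x,W)^{1/r}.
\]
Conditioning first on $E_0$, then using $g_x(E_0)\leq g_x(W)$, and finally conditioning on $W$, we get
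\[
1=\E\left[\frac{\one\{E_0\text{ frees }S\}}{g_x(E_0)}\right]
\geq\E\left[\frac{\one\{E_0\text{ frees }S\}}{g_x(W)}\right]
\geq\E_W\left[\frac{\pi(x,W)^{1/r}}{g_x(W)}\right].
\]
By Jensen's inequality, $\E_W\ln(1/g_x(W))\leq\frac1r\,\E_W\ln(1/\pi(x,W))$.

Now fix $W$ and average over $x$. The value $\pi(x,W)=:\pi(z)$ depends only on the restriction $z$ of $x$ to $[n]\setminus W$, and $z$ occurs with probability $\nu(z)\pi(z)/\nu(R)$. So $\E_x[1/\pi(x,W)]\leq1/\nu(R)$. A second application of Jensen's inequality proves~\eqref{eq:one}.

Next, independently of $x$ and $S$, assign each coordinate independently and uniformly to one of $k$ classes $E_1,\dots,E_k$. Each class is $(1/k)$-random. Suppose $t\geq1$ of the classes free $S$, and let $v\in Q(x,S)$. Each of these classes supplies a point of $R$ that differs from $v$ only inside that class. The classes are disjoint, so the average of the $t$ points is within $2/t$ of $v$ in every coordinate. Thus $d_R(x,S)\leq2/t$.

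For (a), fix $x$ and the classes. The events ``$E_j$ frees $S$'' are closed under taking subsets of $S$. By Harris's inequality, Jensen's inequality and~\eqref{eq:one},
\[
\Pr[\text{all $k$ classes free }S]\ \geq\ \E\prod_{j=1}^k g_x(E_j)\ \geq\ \exp\Big(\sum_{j=1}^k\E\ln g_x(E_j)\Big)\ \geq\ \nu(R)^{k/r}.
\]

For (b), use $1-g\leq\ln(1/g)$ in~\eqref{eq:one}. Each class then fails to free $S$ with probability at most $\frac1r\ln(1/\nu(R))$. If $d_R(x,S)>4/k$, more than half of the classes fail. Markov's inequality completes the proof.
\end{proof}

In the next two proofs, $e_\pm$ and $a_\pm$ denote the standard and adversarial losses conditioned on $y=\pm1$. Thus $a_\pm\geq e_\pm$, $\Std(f)=(e_++e_-)/2$ and $\Adv(f)=(a_++a_-)/2$.

We couple the two classes as follows. Draw $x\sim\nu$ and an independent $s$-random set $S$, where $s=2\mu/(1+\mu)$. Obtain $x'$ from $x$ by setting the coordinates in $S$ to $-1$. The coordinates of $x'$ are independent, and $\Pr[x_i'=+1]=(1-\lambda)(1-s)=\lambda$. So $x'$ has the law of a negative example.

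\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Property (1) is Hoeffding's inequality. Given $y$, the variables $yx_i$ are independent, have mean $\mu$ and lie in $[-1,1]$. The same holds for $y(x_i+\Delta_i)$, with range $[-2,2]$.

For the other two properties, partition $\{x\in\{\pm1\}^n:f(x)=+1\}$ into at most $N$ nonempty sets $R_j$, each contained in one convex piece. Then $f=+1$ on every $\conv(R_j)$, and $\sum_j\nu(R_j)=1-e_+$. Since $x'\in Q(x,S)$, the point $x'$ has an adversarial example whenever $d_{R_j}(x,S)\leq\eps$. Hence
\begin{equation}\label{eq:attack}
a_-\ \geq\ \sum_j\nu(R_j)\,\Pr\big[d_{R_j}(x,S)\leq\eps\ \big|\ x\in R_j\big].
\end{equation}
Given $k$, we apply Lemma~\ref{lem:main} with
\[
r=\Big\lfloor\frac{\lambda}{sk}\Big\rfloor=\Big\lfloor\frac{1-\mu^2}{4\mu k}\Big\rfloor .
\]
Whenever $r\geq1$, we have $1/r\leq8\mu k/(1-\mu^2)$.

For property (2), we show that
\begin{equation}\label{eq:cross}
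a_-+e_+\ \geq\ 1-\frac{100\,\mu\ln(N+1)}{\eps}.
\end{equation}
If $\eps\leq50\mu$, the right side is negative. Otherwise $\mu<1/50$, and we take $k=\lceil4/\eps\rceil\leq5/\eps$. Then $r\geq1$ and $2/r\leq100\mu/\eps$. By~\eqref{eq:attack} and Lemma~\ref{lem:main}(b),
\[
a_-\ \geq\ 1-e_+-\frac2r\sum_j\nu(R_j)\ln\frac1{\nu(R_j)}.
\]
The sum is at most the entropy of a distribution on $N+1$ points, and so at most $\ln(N+1)$. This proves~\eqref{eq:cross}. Property (2) follows because $\Adv(f)\geq(a_-+e_+)/2$.

For property (3), take $k=\lceil2/\eps\rceil\leq3/\eps$. Since $\mu\leq\eps/13<1/13$, we have $r\geq1$ and
\[
\alpha:=\frac kr\leq\frac{8\mu k^2}{1-\mu^2}\leq\frac{73\mu}{\eps^2}.
\]
For $\mu=0.02$ and $\eps=1/2$, we have $k=4$, $r=3$ and $\alpha=4/3$. By~\eqref{eq:attack}, Lemma~\ref{lem:main}(a) and convexity of $t\mapsto t^{1+\alpha}$,
\[
a_-\ \geq\ \sum_j\nu(R_j)^{1+\alpha}\ \geq\ (1-e_+)^{1+\alpha}N^{-\alpha}.
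\]
If $e_+\geq1/2$, then $\Adv(f)\geq1/4$. Otherwise $\Adv(f)\geq a_-/2\geq\frac14(2N)^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
The task is invariant under $(x,y)\mapsto(-x,-y)$, and $\pieces(-f)\leq N$. So~\eqref{eq:cross} also holds with the two classes exchanged. Averaging the two versions gives the first inequality.

For the second, condition on a value of $x'$ such that $f=-1$ throughout $x'+[-\eps,\eps]^n$. This cube is disjoint from each nonempty positive piece $C_j$. By the separating hyperplane theorem, there is a vector $w^j$ with $\|w^j\|_1=1$ and $\langle w^j,u-x'\rangle\geq\eps$ for all $u\in C_j$.

Let $F=\{i:x_i\neq x'_i\}$. Given $x'$, this set contains each $i$ with $x'_i=-1$ independently with probability $s\leq2\mu$, and contains no other coordinate. The event
\[
B_j:=\Big\{2\sum_{i\in F}|w^j_i|<\eps\Big\}
\]
implies $x\notin C_j$. It is closed under taking subsets of $F$, and it has probability at least $1-4\mu/\eps$ by Markov's inequality. By Harris's inequality, $f(x)=-1$ with conditional probability at least $(1-4\mu/\eps)^N$. Therefore
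\[
e_+\geq(1-4\mu/\eps)^N(1-a_-).
\]
Averaging this with its mirror image gives the second inequality.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:weak}]
For $b\in\{+,-\}$, let $M_i^b:=\big((1-\lambda)P_i^b-\lambda P_i^{-b}\big)/\mu$. By assumption these are probability distributions, and $P_i^b=(1-\lambda)M_i^b+\lambda M_i^{-b}$. Draw all $z_i^b\sim M_i^b$ independently. Let $\Psi_z:\R^n\to\R^n$ be the coordinatewise affine map that sends $\pm1$ to $z_i^\pm$ in coordinate $i$. If $(x,y)\sim\cD_\mu$ is independent of $z$, then $(\Psi_z(x),y)$ has the law of the given task.

Affine preimages of convex sets are convex, so neither region of $f\circ\Psi_z$ has more pieces than the corresponding region of $f$. The standard loss of $f$ on the given task is $\E_z\Std(f\circ\Psi_z)$. Since $\Psi_z$ does not increase $\ell_\infty$ distances, the adversarial loss of $f$ is at least $\E_z\Adv(f\circ\Psi_z)$. Apply the theorems to each $f\circ\Psi_z$ and average over $z$.
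\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h=\lceil1/\eps\rceil-1$, so that $1/(2\eps)\leq h<1/\eps$. A \emph{random clause} is the halfspace
\[
\{u\in\R^n:\ u_{i_1}+\dots+u_{i_h}\geq1-h\},
\]
where $i_1,\dots,i_h$ are independent and uniform in $[n]$. A \emph{random piece} is the intersection of $M$ independent random clauses. Let $f=+1$ exactly on the union of $N$ independent random pieces.

At a point $x\in\{\pm1\}^n$, the sum in a clause is either $-h$ or at least $2-h$. A perturbation changes it by at most $h\eps<1$. So no perturbation changes membership in any clause, and $\Adv(f)=\Std(f)$.

If a fraction $q$ of the coordinates of $x$ equal $-1$, then $x$ lies in a random piece with probability $(1-q^h)^M$. Put
\[
q_+=\frac12-\frac\mu4,\qquad q_-=\frac12+\frac\mu4,\qquad \Lambda_\pm=-M\ln(1-q_\pm^h),\qquad t=\ln\frac1\delta\geq1.
\]
Choose the least $M$ for which $\Lambda_+\geq2t/(h\mu)$. Each clause adds at most $\ln2$ to $\Lambda_+$, so $\Lambda_+\leq4\eps t/\mu+1$. The function $p\mapsto-\ln(1-p)/p$ is increasing, and $q_-/q_+\geq1+\mu$. Therefore
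\[
\Lambda_-\geq(1+\mu)^h\Lambda_+\geq\Lambda_++2t.
\]
Take $N=\lceil te^{\Lambda_+}\rceil\leq e^{t+\Lambda_+}$. Since $\eps\geq\mu$ and $t\geq1$, we have $\ln N\leq6\eps t/\mu$, as required.

A point with $q\leq q_+$ is labeled $-1$ with probability at most $\exp(-Ne^{-\Lambda_+})\leq\delta$. A point with $q\geq q_-$ is labeled $+1$ with probability at most $Ne^{-\Lambda_-}\leq\delta$. By Hoeffding's inequality, a positive example has $q>q_+$ with probability at most $e^{-\mu^2n/8}$, and a negative example has $q<q_-$ with probability at most $e^{-\mu^2n/8}$. Hence $\E_f\Adv(f)\leq\delta+e^{-\mu^2n/8}$, and some choice of $f$ attains this bound.
\end{proof}

\end{document}
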